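# An Invariance Principle for Bandits with Subexponentially Many Arms

Claude

*Autonomous unpublished manuscript*

We determine when the reward distribution of a bandit problem can be replaced by Brownian noise. The horizon is $n$, the arm means differ by $O(1/\sqrt n)$, and the number of arms $K$ may grow with $n$. Nothing is assumed about the policy or about how the means are related. We prove that if $\log K=o(n)$, then every policy for the diffusion model can be imitated under any regular reward family with the same Fisher information, and conversely. The joint laws of the regret path and a final decision agree asymptotically, uniformly over the means. Consequently, optimal performance depends on the rewards only through Fisher information in every such structured bandit, and in every linear bandit of dimension $o(n)$. The condition $\log K=o(n)$ is necessary for every regular reward family. Once $K\ge e^{cn}$, the worst-case ratio between the minimax regrets of two families is the value of a Skorokhod embedding problem. For fair Bernoulli rewards against Gaussian rewards, this ratio is $7/6$ to nine decimal places.

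*Key words:* Structured Bandits, Diffusion Approximation, Regret Distribution, Limits of Experiments, Skorokhod Embedding

## 1. Introduction

When the gaps between arm means are of order $1/\sqrt n$, bandit algorithms behave like diffusions. Fan and Glynn (2023) developed this approximation for Thompson sampling in multi-armed and linear bandits. They also found an invariance principle: different reward families, priors and resampling schemes lead to the same limit. This suggests that normality governs the whole regime, so that one may design a policy in the Brownian model and expect the same regret distribution to be attainable with real rewards.

With a fixed number of arms, the explanation is the central limit theorem, since every arm that matters is played many times. That explanation is unavailable in structured problems, where there may be far more arms than rounds. A diffusion policy can observe all the arms at once, each very faintly, and it can revise its allocation continuously. A real policy must buy whole observations, and it never touches most of the arms. It is then unclear whether the diffusion model describes anything attainable, or whether two reward families with equal Fisher information pose equally hard problems.

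We answer both questions for arbitrary policies and arbitrary structure. Invariance holds for every subexponential number of arms. It fails for exponentially many arms, by a factor that we identify exactly.

### 1.1. Contributions

Our main result is Theorem 1. If $\log K=o(n)$, the diffusion model and any regular discrete model attain asymptotically the same laws for the regret path and a final decision. One imitating policy serves all mean vectors simultaneously. The result therefore applies to any structural restriction on the means, to any prior, and to criteria that depend on the spread of regret (see Section 5).

The proof has two parts. First, any prior can be replaced by a sample of $J$ of its atoms as soon as $J/\log K\to\infty$, even though a policy that knows the sample makes $n$ adaptive choices among $K$ arms. This rests on an information inequality for adaptively multiplied random signs (Lemma 3), which is the main new technical step. Second, for $J=o(n)$ hypotheses, the discrete and continuous control problems have asymptotically the same value.

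Theorem 2 describes what happens beyond the threshold. The largest factor by which minimax regret under a family $F$ can exceed that under a family $G$ equals the least expected time for the random walk of $F$-scores to dominate one $G$-score in convex order. This also shows that the condition in Theorem 1 cannot be weakened for any family.

Throughout, the gaps are at most a fixed multiple of $1/\sqrt n$, and the reward family is known. The imitating policy of Theorem 1(a) comes from a minimax argument, and we make no claim about computing it efficiently.

### 1.2. Related Work

Diffusion limits for particular algorithms are due to Fan and Glynn (2023) and Kuang and Wager (2024). Han (2026) treats Thompson sampling with tied arms and no warm start. The closest results covering general policies are those of Hirano and Porter (2023), who construct limit experiments for batched designs, and Adusumilli (2025), who shows that optimal Bayes risk is asymptotically that of a Gaussian diffusion problem. See also Zhu et al. (2023). These works keep the number of arms fixed, and our contribution concerns growing $K$.

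High-dimensional central limit theorems also allow very many coordinates (Chernozhukov et al. 2017). For probabilities of rectangles, they require in general that $\log^3K=o(n)$ (Fang and Koike 2021). They compare the law of one statistic under two kinds of independent data. We allow adaptive sampling and a change of policy, and the threshold is different.

Several ideas are borrowed. Mollifying a value function while preserving its Bellman inequality is due to Krylov (2000). Our additional regularization is a sup-convolution, as in Lasry and Lions (1986). Controlling adaptive selection by mutual information follows Russo and Zou (2016).

The example in Theorem 2 adapts an address-and-table construction from query complexity (Gavinsky et al. 2019, Ben-David and Blais 2020), which shows that many faint queries can beat a few accurate ones. The corresponding composition question was recently resolved up to logarithmic factors by Pednekar and Podder (2026). Here the comparisons have no such losses.

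### 1.3. Notation

We write $[K]=\{1,\dots,K\}$, and $|x|$, $|x|_1$, $|x|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Products, quotients and functions of vectors are taken componentwise. The Hellinger distance is defined by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $I(\cdot\,;\cdot)$ is mutual information in nats. Terms written $o(1)$ vanish as $n\to\infty$, uniformly over policies, means and priors.

## 2. Bandit Models under Diffusion Scaling

Fix $\Gamma\ge1$ and put $\varepsilon=\Gamma/\sqrt n$. There are $K=K_n\ge2$ arms, with means $\mu\in\mathcal M=[-\varepsilon,\varepsilon]^K$ and gaps $\Delta_k(\mu)=\max_l\mu_l-\mu_k$.

### 2.1. The Discrete Model

Let $F=\{F_u\}$ be a family of reward distributions indexed by their means $u$ near zero. We call $F$ *regular* if it is differentiable in quadratic mean at zero with unit Fisher information:

$$
\int\Big(\sqrt{dF_u}-\big(1+\tfrac u2\dot\ell_F\big)\sqrt{dF_0}\Big)^2=o(u^2),\qquad \int\dot\ell_F\,dF_0=0,\qquad\int\dot\ell_F^2\,dF_0=1. \tag{1}
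$$

The location and the Fisher information are normalized by an affine change of the rewards. Examples include standardized Gaussian, Bernoulli and Poisson families.

A policy $\sigma$ chooses arms $A_1,\dots,A_n$ adaptively, possibly at random, and observes a reward with law $F_{\mu_{A_t}}$ in round $t$. It then announces a decision $D\in[K]$, such as a recommended arm or the result of a test. Its rescaled regret path is

$$
R(t)=\frac1{\sqrt n}\int_0^{nt}\Delta_{A_{\lceil s\rceil}}(\mu)\,ds,\qquad 0\le t\le1.
$$

A *structured bandit* is any nonempty set $\mathcal C\subset\mathcal M$. Its rescaled minimax regret is $\mathcal R_n^F(\mathcal C)=\inf_\sigma\sup_{\mu\in\mathcal C}\mathbb E_\mu R(1)$.

### 2.2. The Diffusion Model

A diffusion policy $\pi$ consists of a filtered probability space $(\Omega,\mathcal F_s,\mathbb P_0)$ carrying a $K$-dimensional Brownian motion $B$, a progressively measurable probability vector $\pi(s)$ for $s\in[0,n]$, and an $\mathcal F_n$-measurable decision $D\in[K]$. Its law under $\mu$ is $d\mathbb P_\mu=L_n(\mu)\,d\mathbb P_0$, where

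$$
L_t(\mu)=\exp\Big(\sum_k\int_0^t\mu_k\sqrt{\pi_k}\,dB_k-\frac12\sum_k\int_0^t\mu_k^2\pi_k\,ds\Big).
$$

By Girsanov's Theorem, the cumulative reward $\int\sqrt{\pi_k}\,dB_k$ of arm $k$ then has drift $\mu_k\pi_k$ and variance rate $\pi_k$. The Thompson sampling SDE is one example. The regret path is $R(t)=n^{-1/2}\int_0^{nt}\sum_k\pi_k(s)\Delta_k(\mu)\,ds$.

In both models, $R$ is $2\Gamma$-Lipschitz. Let $\mathcal B$ be the set of functions $\varphi:C[0,1]\times[K]\to[0,1]$ that are 1-Lipschitz in the first argument for the uniform norm. We compare policies through

$$
\mathsf d(\sigma,\pi)=\sup_{\mu\in\mathcal M}\ \sup_{\varphi\in\mathcal B}\big|\mathbb E_\mu^\sigma\varphi(R,D)-\mathbb E_\mu^\pi\varphi(R,D)\big|.
$$

This controls the regret path in the bounded Lipschitz metric and the decision in total variation.

### 2.3. Linearization of the Likelihood

Let $y_n\to\infty$ with $y_n\le n^{1/8}$. For large $n$, choose a finitely valued function $Y=Y^n$ of the reward such that, under $F_0$,

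$$
\mathbb EY=0,\qquad\mathbb EY^2=1,\qquad|Y|\le y_n,\qquad\mathbb E(Y-\dot\ell_F)^2\to0.
$$

Put $\widetilde F_u=(1+uY)F_0$. Since $\sqrt{1+uY}=1+uY/2+O(u^2Y^2)$, condition (1) gives $\sup_{|u|\le\varepsilon}\mathsf H(F_u,\widetilde F_u)=o(n^{-1/2})$. By Lemma 5 in Appendix A, replacing $F$ by $\widetilde F$ changes the law of any policy's run by $o(1)$ in total variation. We call this the *linearized model*. Regret is still computed from $\mu$.

Let $\mathbb P_0$ denote the law with all means zero. The likelihood ratio of the linearized model satisfies

$$
L_t(\mu)=\prod_{s\le t}(1+\mu_{A_s}Y_s),\qquad\mathbb E_0L_t(\mu)^2\le e^{\Gamma^2}. \tag{2}
$$

The law of a reward given $Y$ does not depend on $u$, so policies need only observe the $Y_t$. There are finitely many deterministic policies of this kind, and every randomized one is a mixture of them.

## 3. Invariance with Subexponentially Many Arms

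**Theorem 1.** *Let $F$ be regular and let $\Gamma\ge1$.*

*(a) If $\log K=o(n)$, then $\sup_\pi\inf_\sigma\mathsf d(\sigma,\pi)\to0$.*

*(b) For any sequence $K_n$, we have $\sup_\sigma\inf_\pi\mathsf d(\sigma,\pi)\to0$.*

**Remark 1.** The invariance principle of Fan and Glynn (2023) identifies the limit of a given algorithm. Theorem 1 identifies the set of limits attainable by all algorithms. It does not say that one fixed rule behaves identically under different reward families.

Call a pair $\theta=(\mu,\varphi)\in\mathcal M\times\mathcal B$ a *hypothesis*. Write $r_\sigma(\theta)=\mathbb E^\sigma_\mu\varphi(R,D)$ in the linearized model, and define $r_\pi$ likewise. Part (a) follows from two lemmas, proved in Sections 3.1 and 3.2.

**Lemma 1 (Sampling the Hypotheses).** *Let $\nu$ be a finitely supported prior on hypotheses, and let $\widehat\nu$ be the empirical measure of $J$ independent draws from $\nu$. If $J/\log K\to\infty$, then*

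$$
\mathbb E\max_\sigma\big[\nu(r_\sigma)-\widehat\nu(r_\sigma)\big]=o(1).
$$

**Lemma 2 (Comparison for Few Hypotheses).** *Let $\widehat\nu$ be uniform on a list of $J$ hypotheses. If $y_n\sqrt{J/n}\to0$, then $\min_\sigma\widehat\nu(r_\sigma)\le\widehat\nu(r_\pi)+o(1)$ for every diffusion policy $\pi$.*

*Proof of Theorem 1(a).* Take $J=\lceil\sqrt{n\log K}\rceil$ and $y_n=(n/J)^{1/8}$, so that both lemmas apply. Fix $\pi$. For every finitely supported $\nu$,

$$
\min_\sigma\nu(r_\sigma)\le\mathbb E\min_\sigma\widehat\nu(r_\sigma)+o(1)\le\nu(r_\pi)+\delta_n,
$$

where $\delta_n\to0$ depends on neither $\nu$ nor $\pi$.

By the minimax theorem, for each finite set of hypotheses some randomized policy satisfies $r_\sigma\le r_\pi+\delta_n$ on that set. These conditions define closed subsets of the compact simplex of randomized policies. Hence one policy satisfies them for all hypotheses. Applying this to both $\varphi$ and $1-\varphi$ gives $|r_\sigma-r_\pi|\le\delta_n$. Section 2.3 transfers the conclusion to $F$. □

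*Proof of Theorem 1(b).* Work in the linearized model with $y_n=n^{1/8}$, and put $n'=n-\lceil n^{0.9}\rceil$. By Lemma 5, we may assume that $\sigma$ replaces all observations after round $n'$ by simulated draws from $F_0$. This changes its law by $O(\varepsilon n^{0.45})=o(1)$.

The law of $Y$ under $F_0$ is a mixture of centered laws on at most two points. It is therefore the exit law of Brownian motion from an independent random subinterval of $[-y_n,y_n]$. The exit time $\tau$ satisfies $\mathbb E\tau=1$ and $\mathbb E\tau^2\le Cy_n^4$.

When $\sigma$ requests arm $k$, let $\pi$ observe only that arm until the increment of its cumulative reward leaves such an interval, and return the increment to $\sigma$. For the analysis, continue until $n'$ requests have been served, even if this takes longer than $n$. The actual policy stops at time $n$. It announces the decision of $\sigma$ if it has finished, and allocates any spare time arbitrarily.

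For an arm with mean $u$, the pair $(Y_t,\tau_t)$ has likelihood ratio $\exp(uY_t-u^2\tau_t/2)$. Its square root differs from $\sqrt{1+uY_t}$ by at most $C\varepsilon^2(y_n^2+\tau_t)$. By Lemma 5, the law of the run is within $C\sqrt n\,\varepsilon^2y_n^2=o(1)$ of the law $\mathbb Q_\mu$ with density $\prod_{t\le n'}(1+\mu_{A_t}Y_t)$. Under $\mathbb Q_\mu$, the sequence $(A_t,Y_t)$ is an exact run of $\sigma$.

Under $\mathbb P_0$, Doob's inequality shows that

$$
\max_{t\le n'}\Big|\sum_{s\le t}(\tau_s-1)\Big|\qquad\text{and}\qquad\max_{t\le n'}\Big|\sum_{s\le t}(\tau_s-1)\Delta_{A_s}(\mu)/\varepsilon\Big|
$$

are $O(n^{3/4})$ in $L^2$. By (2), they are $O(n^{3/4})$ in $L^1(\mathbb Q_\mu)$. Thus the run finishes before time $n$ with probability $1-o(1)$. Since both regret paths are $2\Gamma$-Lipschitz, their expected uniform distance is $o(1)$. □

### 3.1. Sampling the Hypotheses

We attach random signs to the sampled hypotheses and show that adaptive sampling cannot make the signed likelihood vector predictable from a short message.

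Let $\xi$ be uniform on $\{-1,1\}^J$, and fix $m_1,\dots,m_K\in[-1,1]^J$. Run a policy, which may depend on $\xi$, under $\mathbb P_0$. Define

$$
X_0=\xi/\sqrt J,\qquad X_t=(1+\varepsilon Y_tm_{A_t})X_{t-1}.
$$

We take $n$ large enough that $\varepsilon y_n\le1/2$. Then $\mathbb EX_t=0$ and $\mathbb E|X_t|^2\le M:=e^{\Gamma^2}$. Put

$$
\psi_t(h)=\sup\big\{\mathbb E\,|\mathbb E[X_t\mid W]|^2:\ I(X_t;W)\le h\big\},
$$

where $W$ ranges over all random elements jointly distributed with $X_t$.

**Lemma 3 (Adaptively Multiplied Signs).** *Let $h\ge\log K$, let $\delta\in(0,1)$, and put $\Lambda=10M^2/\delta^2$. If $q\ge1$ is an integer and $J\ge2\Lambda^qh/\delta$, then*

$$
\psi_n(h)\le22\Gamma^2e^{2\Gamma^2}\delta+M\frac{(2\Gamma^2)^q}{q!}.
$$

*In particular, $\psi_n(h)\to0$ as $J/h\to\infty$, uniformly over policies.*

*Proof of Lemma 3.* It suffices to prove that, whenever $h\ge\log K$ and $J\ge2h/\delta$,

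$$
\psi_t(h)\le22\Gamma^2\delta+2\varepsilon^2\sum_{r=0}^{t-1}\psi_r(\Lambda h),\qquad t\le n. \tag{3}
$$

The lemma then follows by iterating $q$ times, using $\psi_r\le M$ and $(2\varepsilon^2)^j\binom nj\le(2\Gamma^2)^j/j!$.

*Step 1: a convex potential.* Fix $t$ and $W$ with $I(X_t;W)\le h$. Let $U=\mathbb E[X_t\mid W]$, and let $\lambda$ be its law. Then $\mathbb EU=0$ and $\mathbb E\langle U,X_t\rangle=\mathbb E|U|^2\le M$. With $s=h/\delta$, define

$$
f(x)=\frac2s\log\int\exp\Big(\frac s2\langle u,x\rangle-\frac s8|u|^2\Big)\lambda(du),\qquad g(x)=\min_z\big\{f(x-z)+|z|^2\big\}.
$$

The function $f$ is smooth and convex. Its Moreau envelope $g$ is therefore smooth and convex, with $g\le f$ and $0\preceq\nabla^2g\preceq2I$. By Jensen's inequality,

$$
\mathbb Ef(V)\le0\quad\text{whenever}\quad\mathbb Ee^{\langle u,V\rangle}\le e^{|u|^2/(2s)}\text{ for all }u. \tag{4}
$$

Let $\lambda'$ be a law with finite second moment and mean $\bar u$. The Gibbs variational inequality gives

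$$
f(x)\ge\langle\bar u,x\rangle-\frac14\int|u|^2d\lambda'-\frac2s\mathrm{KL}(\lambda'\|\lambda).
$$

Minimizing over $z$ in the definition of $g$ costs a further $|\bar u|^2/4$. Hence

$$
g(x)\ge\langle\bar u,x\rangle-\frac12\int|u|^2d\lambda'-\frac2s\mathrm{KL}(\lambda'\|\lambda). \tag{5}
$$

Taking $\lambda'=\lambda$ shows that $g\ge-M/2$.

Let $N\sim N(0,I/(4s))$ be independent of everything else. Apply (5) with $\lambda'$ equal to the law of $U$ given $X_t$. Also apply (4) to $X_0+N$, which is allowed since $J\ge2s$. We obtain

$$
\mathbb Eg(X_t+N)\ge\tfrac12\mathbb E|U|^2-2\delta,\qquad\mathbb Eg(X_0+N)\le0. \tag{6}
$$

*Step 2: the Hessian has small trace.* Fix $r<t$ and put $v=m_{A_{r+1}}X_r$. Since $Y_{r+1}$ is centered and independent of $(X_r,A_{r+1},N)$, Taylor's formula gives

$$
\mathbb Eg(X_{r+1}+N)-\mathbb Eg(X_r+N)=\varepsilon^2\int_0^1(1-\vartheta)\,\mathbb E\big[Y_{r+1}^2\,v^\top Hv\big]\,d\vartheta, \tag{7}
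$$

where $H=\nabla^2g(X'+N)$ and $X'=X_r+\vartheta\varepsilon Y_{r+1}v$.

Until the end of Step 3, fix $\vartheta$ and condition on $Y_{r+1}$. This does not change the law of $(X_r,A_{r+1})$, and we have $\mathbb E|X'|^2\le4M$. By convexity and the definition of $g$,

$$
\langle N,\nabla g(X'+N)\rangle\le g(X'+2N)-g(X'+N)\le f(2N)+|X'|^2+M/2.
$$

Gaussian integration by parts and (4) now yield

$$
\mathbb E\operatorname{tr}H=4s\,\mathbb E\langle N,\nabla g(X'+N)\rangle\le18sM. \tag{8}
$$

*Step 3: the Hessian carries little information.* Let $N'\sim N(0,\delta I/(sM))$ be independent of everything else, and put

$$
W'=(A_{r+1},\ X'+N,\ v+N').
$$

The three components are conditionally independent given $(X_r,A_{r+1})$. A Gaussian channel with noise variance $a$ per coordinate conveys at most $\mathbb E|V|^2/(2a)$ nats about its input $V$. Therefore

$$
I(X_r;W')\le\log K+8sM+\frac{sM^2}{2\delta}\le\Lambda h.
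$$

It follows that $\widehat v=\mathbb E[v\mid W']=m_{A_{r+1}}\mathbb E[X_r\mid W']$ satisfies $\mathbb E|\widehat v|^2\le\psi_r(\Lambda h)$.

The matrix $H$ is a function of $W'$. For the quadratic loss defined by $H$, the conditional mean $\widehat v$ thus estimates $v$ at least as well as $v+N'$ does. Since $N'$ is independent of $H$, (8) gives

$$
\begin{aligned}
\mathbb E\,v^\top Hv&=\mathbb E\,\widehat v^\top H\widehat v+\mathbb E\,(v-\widehat v)^\top H(v-\widehat v)\\
&\le2\psi_r(\Lambda h)+\mathbb E\,N'^\top HN'\\
&\le2\psi_r(\Lambda h)+18\delta.
\end{aligned}
$$

Finally, insert this bound in (7), use $\mathbb EY_{r+1}^2=1$, and sum over $r<t$. With (6), we get

$$
\mathbb E|U|^2\le(4+18\Gamma^2)\delta+2\varepsilon^2\sum_{r<t}\psi_r(\Lambda h).
$$

Taking the supremum over $W$ proves (3). □

*Proof of Lemma 1.* Write $\theta_i=(\mu^i,\varphi_i)$ for the draws. By symmetrization, it suffices to bound

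$$
\mathbb E_\xi\max_\sigma\frac1J\sum_i\xi_ir_\sigma(\theta_i) \tag{9}
$$

uniformly over the $\theta_i$. Choose a maximizing policy for each $\xi$, and take $m_k=(\mu_k^i/\varepsilon)_{i\le J}$. Then $X_n=(\xi_iL_n(\mu^i)/\sqrt J)_{i\le J}$.

Divide $[0,n]$ into $b$ equal blocks, and independently pick a uniform time in each. Let $W$ consist of $D$ and the $b$ arms played at these times. Then $I(X_n;W)\le(b+1)\log K$.

Let $\widehat R$ be the regret path obtained by playing each sampled arm throughout its block. Given the run, the increments of $\widehat R-R$ over the blocks are independent, centered, and bounded by $2\Gamma/b$. By Doob's inequality, the conditional expectation of $\sup_t|\widehat R(t)-R(t)|$ is at most $6\Gamma/\sqrt b$, for each $\mu$.

Let $u_W$ have coordinates $\varphi_i(\widehat R,D)/\sqrt J$, with $\widehat R$ computed under $\mu^i$. This vector is a function of $W$, and $|u_W|\le1$. So (9) is at most

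$$
\mathbb E\langle X_n,u_W\rangle+\frac{6\Gamma}{\sqrt b}\le\psi_n\big((b+1)\log K\big)^{1/2}+\frac{6\Gamma}{\sqrt b}.
$$

Apply Lemma 3, and then let $b\to\infty$. □

### 3.2. Comparison of the Control Problems

*Proof of Lemma 2.* Let the hypotheses be $(\mu^i,\varphi_i)$ for $i\le J$. In this proof, write $\mu_k=(\mu_k^i)_{i\le J}$ and $\omega=y_n\sqrt{J/n}$. Fix an integer $b$ and $\delta\in(0,1/2)$. Constants $C$ may depend on $\Gamma$, $b$ and $\delta$.

*Step 1: dynamic programming.* Replace each regret path by its linear interpolation at the rounds $t_j=\lfloor nj/b\rfloor$. This changes every risk by at most $4\Gamma/b$. We may thus regard $\varphi_i$ as a function on $\mathbb R^b\times[K]$, 1-Lipschitz for the maximum norm.

The state is $(z,w)\in(0,\infty)^J\times\mathbb R^{J\times b}$. Here $z_i$ is the likelihood of $\mu^i$ divided by $J$, and $w_{ij}$ is the rescaled regret under $\mu^i$ accumulated so far in rounds up to $t_j$. Playing arm $k$ during $(t,t+1]$ moves $w$ at a constant velocity $v_{t,k}$, with $|v_{t,k}|_\infty\le2\Gamma/n$. Define

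$$
U_n(z,w)=\min_{a\in[K]}\sum_iz_i\varphi_i(w_i,a),\qquad U_t(z,w)=\min_k\mathbb E_0U_{t+1}\big((1+Y\mu_k)z,\,w+v_{t,k}\big).
$$

The optimal discrete risk is $U_0(\mathbf1/J,0)$. By induction, each $U_t$ is a minimum of finitely many functions $\sum_iz_ig_i(w_i)$, where every $g_i$ is 1-Lipschitz with values in $[0,1]$.

*Step 2: bounding the curvature.* Put

$$
V_t(z,w)=\sup_{a\in(0,\infty)^J}\Big\{U_t(az,w)-\delta^{-1}\sum_iz_i(a_i-1)^2\Big\}.
$$

Resetting $a_i$ to one changes $U_t$ by at most $z_i|a_i-1|$. So the supremum is attained with $|a-1|_\infty\le\delta$, and $0\le V_t-U_t\le\delta|z|_1$. Also, $V_t$ is $2|z|_1$-Lipschitz in $w$ for the maximum norm.

In terms of $z'=az$, the penalty is $\delta^{-1}\sum_i(z_i'-z_i)^2/z_i$, which is jointly convex. Hence $V_t$ is concave in $z$. Freezing a maximizing $z'$ gives a smooth function of $z$ that touches $V_t$ from below. Its second derivative in the direction $hz$ is $-2\delta^{-1}\sum_ia_i^2z_ih_i^2$. Thus $V_t$ is locally $C^{1,1}$ in $z$, and almost everywhere

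$$
-8\delta^{-1}\sum_iz_ih_i^2\le\nabla_z^2V_t[hz,hz]\le0\qquad\text{for all }h\in\mathbb R^J. \tag{10}
$$

*Step 3: making the curvature continuous.* For independent standard Gaussian arrays $N$ and $N'$, define

$$
\mathsf Tf(z,w)=\mathbb Ef\big(e^{\delta N-\delta^2/2}z,\,w+\delta N'\big),\qquad\widetilde V_t=\mathsf TV_t.
$$

Then $\widetilde V_t$ is smooth. The form of $U_t$ found in Step 1 gives

$$
|\widetilde V_t-U_t|\le C_b\,\delta|z|_1, \tag{11}
$$

where $C_b$ depends only on $b$.

Both regularizations preserve the Bellman inequality. Indeed, multiplying $z$ by a fixed vector and translating $w$ commute with the dynamics, and for fixed $a$ the penalty is linear in $z$. So for every $k$,

$$
\widetilde V_t(z,w)\le\mathbb E_0\widetilde V_{t+1}\big((1+Y\mu_k)z,\,w+v_{t,k}\big). \tag{12}
$$

In the coordinates $(\log z,w)$, the operator $\mathsf T$ is a Gaussian convolution. Differentiating its kernel and applying Cauchy–Schwarz shows that, if $|f(z,w)|\le|z|_1$, then

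$$
|\mathsf Tf(e^xz,w+v)-\mathsf Tf(z,w)|\le2\delta^{-1}(|x|+|v|)\,e^{|x|_\infty}|z|_1. \tag{13}
$$

Put $Q_h=\nabla_z^2\widetilde V_{t+1}[hz,hz]$ and $P_k=\langle\nabla_w\widetilde V_{t+1},v_{t,k}\rangle$. These differential operators commute with $\mathsf T$. For $|h|_\infty\le2\varepsilon$, both functions are therefore $\mathsf T$ applied to a function bounded by $C|z|_1/n$. So (13) holds for each of them with an extra factor $C/n$.

*Step 4: one discrete round.* Let $z_\vartheta=(1+\vartheta Y\mu_k)z$ for $\vartheta\in[0,1]$. Then

$$
\frac{d^2}{d\vartheta^2}\widetilde V_{t+1}(z_\vartheta,w+v_{t,k})=Y^2Q_h(z_\vartheta,w+v_{t,k}),\qquad h=\frac{\mu_k}{1+\vartheta Y\mu_k}.
$$

Here $|\log(z_\vartheta/z)|+|v_{t,k}|\le C\omega$ and $|h-\mu_k|_\infty\le2\varepsilon^2y_n$. By (13) and (10), $Q_h(z_\vartheta,w+v_{t,k})$ is within $C\omega|z|_1/n$ of $Q_{\mu_k}(z,w)$.

Expand the right side of (12), first in $w$ and then in $z$, using $\mathbb E_0Y=0$ and $\mathbb E_0Y^2=1$. At every point $(z,w)$ and for every $k$, this gives

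$$
\widetilde V_t\le\widetilde V_{t+1}+P_k+\tfrac12Q_{\mu_k}+C\omega|z|_1/n. \tag{14}
$$

*Step 5: one unit of diffusion time.* Let $(Z_s,w_s)$ be the state under $\pi$, so that $\mathbb E_0|Z_s|_1=1$. The function $\widetilde V_{t+1}$ is uniformly Lipschitz in $z$, and $Z$ is square integrable. Itô's formula therefore gives

$$
\mathbb E_0\big[\widetilde V_{t+1}(Z_{t+1},w_{t+1})-\widetilde V_{t+1}(Z_t,w_t)\big]=\mathbb E_0\int_t^{t+1}\sum_k\pi_k(s)\big(P_k+\tfrac12Q_{\mu_k}\big)(Z_s,w_s)\,ds.
$$

Each coordinate of $x=\log(Z_s/Z_t)$ is a continuous martingale with quadratic variation at most $\varepsilon^2$, plus a drift of size at most $\varepsilon^2$. Conditionally on $\mathcal F_t$, we thus have $\mathbb E_0|x|^2\le CJ/n$. Taking $p=\sqrt n$ and using $J\le n$, we also have

$$
\mathbb E_0e^{2|x|_\infty}\le\Big(\sum_i\mathbb E_0e^{2p|x_i|}\Big)^{1/p}\le C.
$$

By (13), replacing $(Z_s,w_s)$ by $(Z_t,w_t)$ in the integral costs at most $C\omega/n$. Then (14) gives

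$$
\mathbb E_0\widetilde V_t(Z_t,w_t)\le\mathbb E_0\widetilde V_{t+1}(Z_{t+1},w_{t+1})+C\omega/n.
$$

Sum over $t$, apply (11), and bound $U_n$ by its value at the decision of $\pi$. We obtain

$$
\min_\sigma\widehat\nu(r_\sigma)\le\widehat\nu(r_\pi)+8\Gamma/b+2C_b\delta+C\omega.
$$

Let $n\to\infty$, then $\delta\to0$, and then $b\to\infty$. □

## 4. Loss of Invariance with Exponentially Many Arms

**Definition 1.** Let $F$ and $G$ be regular. Let $S_t$ be the random walk started at zero whose steps have the law of $\dot\ell_F$ under $F_0$. Let $\zeta$ have the law of $\dot\ell_G$ under $G_0$. Define

$$
\kappa(F,G)=\inf\big\{\mathbb E\tau:\ \mathbb E\phi(S_\tau)\ge\mathbb E\phi(\zeta)\text{ for all convex }\phi\big\},
$$

where $\tau\ge0$ ranges over integrable randomized stopping times.

Wald's identity gives $\mathbb E\tau=\mathbb ES_\tau^2$, so $\kappa\ge1$. Also, $\kappa$ is finite. To see this, let $\zeta'$ be an independent copy of $\zeta$, and stop when $|S_t|$ first reaches an independent level distributed as $|\zeta-\zeta'|$. This time is integrable, and the stopped walk dominates $\zeta-\zeta'$, hence $\zeta$, in convex order.

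**Theorem 2.** *Let $F$ and $G$ be regular, and let $\kappa=\kappa(F,G)$.*

*(a) For every $\Gamma$, uniformly over $K$ and $\mathcal C\subset\mathcal M$,*

$$
\mathcal R_n^F(\mathcal C)\le\kappa\,\mathcal R_n^G(\mathcal C)+o(1).
$$

*(b) For every $c>0$ and $\kappa_0\in(0,\kappa)$, there is a $\Gamma$ with the following property. For all large $n$ and all $K\ge e^{cn}$, some $\mathcal C\subset\mathcal M$ satisfies*

$$
\mathcal R_n^F(\mathcal C)\ge\kappa_0\,\mathcal R_n^G(\mathcal C)+1.
$$

**Lemma 4 (Duality).** *The infimum defining $\kappa$ is attained. For every $\kappa'<\kappa$, there is a convex function $\phi$ with finitely many linear pieces such that $\mathbb E\phi(\zeta)=0$ and*

$$
\mathbb E\phi(S_\tau)\le\mathbb E\tau-\kappa'\qquad\text{for all integrable }\tau. \tag{15}
$$

*Proof of Lemma 4.* For centered variables, convex domination is equivalent to the inequalities $\mathbb E(S_\tau-x)_+\ge\mathbb E(\zeta-x)_+$ for all $x$. By Lemma 7, these are closed conditions on each compact set $\{\mathbb E\tau\le C\}$. This proves attainment. It also shows that finitely many of them, say at $x_1,\dots,x_p$, already exclude every $\tau$ with $\mathbb E\tau\le\kappa'$.

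Consider the set of $(t,g)\in\mathbb R^{1+p}$ such that, for some $\tau$, we have $t\ge\mathbb E\tau$ and $g_j\le\mathbb E(S_\tau-x_j)_+$ for all $j$. By Lemma 7, this set is closed and convex. It omits the point $(\kappa',(\mathbb E(\zeta-x_j)_+)_j)$. Strict separation gives $\lambda_0,\dots,\lambda_p\ge0$ such that

$$
\sum_j\lambda_j\big[\mathbb E(S_\tau-x_j)_+-\mathbb E(\zeta-x_j)_+\big]<\lambda_0(\mathbb E\tau-\kappa')\qquad\text{for all }\tau.
$$

Large deterministic times show that $\lambda_0>0$. Divide by $\lambda_0$ to obtain $\phi$. □

*Proof of Theorem 2(a).* Let $\tau$ be optimal. By Strassen (1965), there is a coupling with $\mathbb E[S_\tau\mid\zeta]=\zeta$. From $S_\tau$ and independent randomness, we can therefore generate a reward $X'\sim G_0$ with $\mathbb E[S_\tau\mid X']=\dot\ell_G(X')$.

Fix $m$. To simulate one pull of an arm, run this procedure using real rewards for the first $\tau\wedge m$ steps and simulated draws from $F_0$ thereafter. By Lemma 6, the law $G'_u$ of the output is differentiable in quadratic mean, with score $\mathbb E[S_{\tau\wedge m}\mid X']$. This score is within $\eta_m=(\mathbb E(\tau-m)_+)^{1/2}$ of $\dot\ell_G$ in $L^2$. Hence

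$$
\sup_{|u|\le\varepsilon}\mathsf H(G'_u,G_u)\le\varepsilon(\eta_m+o(1)).
$$

The expected number of real pulls used is $\kappa-\eta_m^2+o(1)$, uniformly over $|u|\le\varepsilon$.

Serve the $n$ requests of a $G$-policy in this way. By Lemma 5, their law is within $\Gamma\eta_m+o(1)$ of the intended law. The expected rescaled regret of all the real pulls is thus at most

$$
\kappa\big(\mathbb E^G_\mu R(1)+2\Gamma^2\eta_m\big)+o(1).
$$

Stopping after $n$ real pulls can only reduce regret. If the simulation ends early, play arbitrarily. Each request uses at most $m$ pulls and $\kappa\ge1$, so the expected number of spare rounds is at most $n\eta_m^2+o(n)$. Let $n\to\infty$ and then $m\to\infty$. □

*Proof of Theorem 2(b).* Choose $\kappa'\in(\kappa_0,\kappa)$ and $\eta\in(0,1)$ such that

$$
(\kappa'-3\eta)(1-\eta)>\kappa_0(1+\eta). \tag{16}
$$

Write the function from Lemma 4 as $\phi(x)=\max_{a\in[A]}(\alpha_a+\beta_ax)$, and let $a(x)$ be the smallest maximizer. Adding a linear function to $\phi$ preserves the conclusions of that lemma. So we may assume that $\mathbb E\beta_{a(\zeta)}=0$.

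*The class.* Fix $c'>0$ with $c'\log(2A)\le c$ and $c'\max(\kappa',1)\le1$. For a large constant $\lambda$, put

$$
d=\lfloor c'n\rfloor,\qquad s=\lambda/\sqrt d,\qquad\gamma=s/\eta,\qquad\Gamma=2\lambda/(\eta\sqrt{c'}).
$$

The class is indexed by $x\in\{-1,1\}^d$. There are $d$ *address arms*, with means $sx_i$. There is one *table arm* for each $a\in[A]^d$. Call it *good* if

$$
T(a,x):=\sum_{i\le d}\big(\alpha_{a_i}+\beta_{a_i}x_i/s\big)\ge-\eta d.
$$

Good table arms have mean $\gamma$, and other table arms have mean zero. This uses at most $e^{cn}$ arms. Any remaining arms have mean zero.

*Upper bound for $G$.* Pull each address arm once, let $\zeta_i$ be the observed score, and then commit to the table arm $(a(\zeta_i))_{i\le d}$. For bounded $g$, condition (1) for $G$ gives $\mathbb E_ug=\mathbb E_0g+u\,\mathbb E_0[g\dot\ell_G]+o(u)$. So for every $x$, each summand of $T$ has mean $\mathbb E\phi(\zeta)+o(1)=o(1)$.

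The summands are independent and of size $O(1/s)$. By Hoeffding's inequality, the chosen arm fails to be good with probability at most $e^{-c_1\lambda^2}$, where $c_1>0$ depends only on $\phi$ and $\eta$. In particular, a good arm always exists, and

$$
\sqrt n\,\mathcal R_n^G(\mathcal C)\le\gamma d(1+\eta)+\gamma ne^{-c_1\lambda^2}. \tag{17}
$$

*Lower bound for $F$.* Use the linearized model with $y_n=n^{1/8}$, retaining the original rewards, and let $x$ be uniform. Fix a policy. Let $\mathbb P$ be the joint law of $x$ and the first $n_0=\lfloor(\kappa'-3\eta)d\rfloor$ rounds. Let $\mathbb P'$ be the corresponding law when every table arm has mean zero.

Fix $t<n_0$. Let $S^i$ and $Y^i$ be the sums of $\dot\ell_F$ and of $Y$ over the pulls of address arm $i$ through round $t$. Under $\mathbb P'$, given the history, the $x_i$ are independent with means $\widehat x_i=\tanh u_i$, where $u_i$ is the corresponding sum of $\operatorname{artanh}(sY)$.

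We first work under $\mathbb P_0$. We have

$$
\sum_i|u_i/s-Y^i|\le ns^2y_n^3,\qquad\mathbb E_0\sum_i(Y^i)^2\le n,\qquad\mathbb E_0\sum_i(Y^i-S^i)^2=o(n).
$$

Since $|\tanh u-u|\le u^2$, these bounds imply

$$
\mathbb E_0\sum_i|\widehat x_i/s-S^i|=o(d). \tag{18}
$$

Let $v(z)=\sup_\tau\mathbb E[\phi(z+S_\tau)-\tau]$. By (15), $v(0)\le-\kappa'$. Moreover, $v$ is Lipschitz, $v\ge\phi$, and $\mathbb Ev(z+S_1)\le v(z)+1$. Thus $\sum_iv(S^i)$ increases in conditional mean by at most one per round, with bounded conditional variance. It follows that

$$
\sum_i\phi(S^i)\le-\kappa'd+n_0+O_{\mathbb P_0}(\sqrt n).
$$

Together with (18), this shows that $\sum_i\phi(\widehat x_i/s)\le-2\eta d$ with $\mathbb P_0$-probability $1-o(1)$, uniformly in $t$. By (2), the same holds under $\mathbb P'$.

On this event, any table arm $a$ chosen from the history has conditional mean of $T(a,x)$ at most $-2\eta d$ under $\mathbb P'$. Apply Hoeffding's inequality to the conditionally independent $x_i$, decreasing $c_1$ if necessary. This gives

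$$
\mathbb P'(A_{t+1}\text{ is good})\le p:=e^{-c_1\lambda^2}+o(1).
$$

The two laws differ only at pulls of good arms. Since $\mathrm{KL}(F_0\|\widetilde F_\gamma)\le\gamma^2$, the chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le n_0p\gamma^2\le\kappa'p\lambda^2/\eta^2$. Every arm that is not good has gap at least $\gamma(1-\eta)$. By Pinsker's inequality,

$$
\sqrt n\,\mathcal R_n^F(\mathcal C)\ge n_0\gamma(1-\eta)\Big(1-p-\frac\lambda\eta\sqrt{\kappa'p}\Big)-o(\sqrt n). \tag{19}
$$

Divide (17) and (19) by $\gamma d$, and let $n\to\infty$ and then $\lambda\to\infty$. The right sides tend to $1+\eta$ and $(\kappa'-3\eta)(1-\eta)$, respectively. Also, $\gamma d/\sqrt n\to\lambda\sqrt{c'}/\eta$. By (16), the conclusion holds for a sufficiently large fixed $\lambda$. □

## 5. Applications

### 5.1. Optimal Regret in Structured and Linear Bandits

**Corollary 1.** *If $F$ and $G$ are regular and $\log K=o(n)$, then*

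$$
\sup_{\mathcal C\subset\mathcal M}|\mathcal R_n^F(\mathcal C)-\mathcal R_n^G(\mathcal C)|\to0,
$$

*and both regrets are within $o(1)$ of the minimax regret of the diffusion model. The same holds for Bayes regret, uniformly over priors, and with $R(1)$ replaced by any loss in $\mathcal B$, which may depend on $\mu$.*

*Proof of Corollary 1.* On attainable paths, $R(1)/(2\Gamma)$ agrees with an element of $\mathcal B$. Apply both parts of Theorem 1. □

Now consider a linear bandit with a compact action set $\mathcal A\subset\mathbb R^d$ and a bounded parameter set $\Theta$. Both may depend on $n$. Suppose that the means satisfy $|\langle a,\theta\rangle|\le\varepsilon$.

**Corollary 2.** *If $d=o(n)$, then the rescaled minimax regrets under any two regular families differ by $o(1)$, uniformly over $\mathcal A$ and $\Theta$.*

*Proof of Corollary 2.* The action set lies in the unit ball of the seminorm $a\mapsto\sup_\theta|\langle a,\theta\rangle|/\varepsilon$. It therefore contains a $\delta$-net of size at most $(3/\delta)^d$. Choose $\delta=\delta_n\to0$ with $d\log(3/\delta)=o(n)$.

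Rounding an action to the net changes its mean by at most $\delta\varepsilon$. By (1), this changes its reward law by $o(\varepsilon)$ in Hellinger distance. Lemma 5 shows that restricting to the net changes the rescaled minimax regret by $o(1)$. Apply Corollary 1. □

### 5.2. Bernoulli and Gaussian Rewards

**Proposition 1.** *Let $F_u$ be the law on $\{-1,1\}$ with mean $u$, and let $G_u=N(u,1)$. Then*

$$
\kappa(F,G)=\frac76-\frac1{\pi^2}\sum_{j\ge1}\frac{e^{-2\pi^2j^2}}{j^2}\approx\frac76-2.7\times10^{-10}.
$$

*Proof of Proposition 1.* Here $S$ is simple random walk and $\zeta$ is standard normal. Let $\{x\}$ denote the fractional part of $x$. The function $\phi(x)=x^2+\{x\}(1-\{x\})$ interpolates $x^2$ linearly between the integers, so it is convex. Every feasible $\tau$ therefore satisfies $\mathbb E\tau=\mathbb E\phi(S_\tau)\ge\mathbb E\phi(\zeta)$.

Conversely, round $\zeta$ at random to an adjacent integer, without bias. The resulting law dominates $\zeta$ in convex order and has variance $\mathbb E\phi(\zeta)$. It is a mixture of centered laws on at most two integers. So it is the law of $S_\tau$ at a randomized exit time with $\mathbb E\tau=\mathbb E\phi(\zeta)$.

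Finally, take expectations in the identity

$$
\{x\}(1-\{x\})=\frac16-\frac1{\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jx)}{j^2}.\qquad\square
$$

### 5.3. Sharpness of the Threshold

**Corollary 3.** *For any regular family $F$, the conclusion of Theorem 1(a) holds for every $\Gamma$ if and only if $\log K_n=o(n)$.*

*Proof of Corollary 3.* Only necessity remains. We first find a regular family $G$ with $\kappa(F,G)>1$. If $|\dot\ell_F|=1$ almost surely, then $S$ is simple random walk, and the Gaussian family works by the proof of Proposition 1.

Otherwise, take the family on $\{-1,1\}$. If $\kappa$ were one, an optimal $\tau$ would satisfy $\mathbb ES_\tau^2=1\le\mathbb E|S_\tau|$, so $|S_\tau|=1$ almost surely. This forces $\tau\ge1$, hence $\tau=1$ and $|\dot\ell_F|=1$, a contradiction.

Now suppose that $K_n\ge e^{cn}$ along a subsequence. The conclusion of Theorem 1(a) for $F$, together with Theorem 1(b) for $G$, would give $\mathcal R_n^F\le\mathcal R_n^G+o(1)$ uniformly over classes. This contradicts Theorem 2(b) with $\kappa_0=1$. □

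## Appendix A: Technical Lemmas

**Lemma 5 (Sequential Hellinger Bound).** *Suppose that two sequential experiments use the same policy and differ in at most $m$ prescribed rounds. Suppose that in each such round, given any history and chosen arm, the observation laws are within Hellinger distance $\eta$. Then the laws of the two runs are within $\sqrt m\,\eta$ in total variation.*

*Proof of Lemma 5.* Integrating out the observations in reverse order shows that the Hellinger affinity is at least $(1-\eta^2/2)^m\ge1-m\eta^2/2$. Total variation is at most Hellinger distance. □

**Lemma 6 (Preservation of Differentiability).** *If a family is differentiable in quadratic mean, then so is the law of $m$ independent draws, with score equal to the sum of their scores. So is its image under any fixed Markov kernel, with score equal to the conditional expectation of that sum given the output. (See Le Cam and Yang (1988) and Appendix A.5 of Bickel et al. (1998).)*

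**Lemma 7 (Compactness of Stopping Times).** *The randomized stopping times of $S$ with $\mathbb E\tau\le C$ form a compact convex set, in a topology for which $\mathbb E\tau$ is lower semicontinuous and $\mathbb E\phi(S_\tau)$ is continuous for every Lipschitz $\phi$. Both functionals are affine. (Compare Baxter and Chacon (1977).)*

*Proof of Lemma 7.* Identify $\tau$ with the adapted, nonincreasing, $[0,1]$-valued sequence $q_t=\mathbb P(\tau>t\mid S)$. Such sequences form a compact convex set in the product of the weak $L^2$ topologies. The functional $\mathbb E\tau=\sum_t\mathbb Eq_t$ is lower semicontinuous, and

$$
\mathbb E\phi(S_{\tau\wedge m})=\phi(0)+\sum_{t<m}\mathbb E\big[q_t\big(\phi(S_{t+1})-\phi(S_t)\big)\big]
$$

is continuous and affine. If $\mathbb E\tau\le C$, then $\mathbb E|S_\tau-S_{\tau\wedge m}|\le(C\,\mathbb P(\tau>m))^{1/2}\le C/\sqrt m$. So $\mathbb E\phi(S_\tau)$ is a uniform limit of continuous affine functionals. □

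## References

Adusumilli K (2025) Risk and optimal policies in bandit experiments. *Econometrica* 93(3).

Baxter J, Chacon R (1977) Compactness of stopping times. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 40:169–181.

Ben-David S, Blais E (2020) A tight composition theorem for the randomized query complexity of partial functions. *IEEE Symposium on Foundations of Computer Science*.

Bickel P, Klaassen C, Ritov Y, Wellner J (1998) *Efficient and Adaptive Estimation for Semiparametric Models* (Springer).

Chernozhukov V, Chetverikov D, Kato K (2017) Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* 45(4):2309–2352.

Fan L, Glynn P (2023) Diffusion approximations for Thompson sampling. *arXiv:2105.09232*, version of August 2023.

Fang X, Koike Y (2021) High-dimensional central limit theorems by Stein's method. *The Annals of Applied Probability* 31(4):1660–1686.

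Gavinsky D, Lee T, Santha M, Sanyal S (2019) A composition theorem for randomized query complexity via max-conflict complexity. *International Colloquium on Automata, Languages, and Programming*.

Han Q (2026) Thompson sampling: precise arm-pull dynamics and adaptive inference. *arXiv:2601.21131*.

Hirano K, Porter J (2023) Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. *arXiv:2302.03117*.

Krylov N (2000) On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields* 117:1–16.

Kuang X, Wager S (2024) Weak signal asymptotics for sequentially randomized experiments. *Management Science* 70(10).

Lasry J, Lions P (1986) A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55:257–266.

Le Cam L, Yang G (1988) On the preservation of local asymptotic normality under information loss. *The Annals of Statistics* 16(2):483–520.

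Pednekar S, Podder S (2026) Composition theorem for randomized query complexity. *arXiv:2611.08574*.

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. *International Conference on Artificial Intelligence and Statistics*.

Strassen V (1965) The existence of probability measures with given marginals. *The Annals of Mathematical Statistics* 36(2):423–439.

Zhu Y, Izzo Z, Ying L (2023) Continuous-in-time limit for Bayesian bandits. *arXiv:2210.07513*.
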